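# Exact sample exponents for distributed overlap estimation under a characteristic-function cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference compares two bosonic states at a cost independent of the mode number $M$. For laboratories linked only by a classical channel, Li *et al.* gave a protocol for self-reflective states whose overlap integral is negligible outside the phase-space ball $|\alpha|^2\le\kappa M$. It uses about $(e\kappa)^{4M}$ copies. Here we find the optimal exponent under this promise, which places no bound on the energy. For fixed $\kappa>1$ and fixed error $\epsilon<1/2$, with unrestricted local measurements, $\exp[\frac M2 g(\kappa-1)+O(\sqrt M)]$ copies are necessary and sufficient, where $g$ is the thermal entropy function. The upper bound needs no reflection symmetry, while the lower bound holds for pure self-reflective states. For $\kappa\le1$ the cost is not exponential. If instead each squared characteristic function has weight at most a fixed $\tau<1/4$ outside a ball with $\kappa>1$, we find two sharp thresholds in $\epsilon$. As $\epsilon$ increases through them, the exponent per mode falls from infinity to $\frac12g(\kappa-1)$, and then to $\frac12g(\frac{\kappa-1}2)$.

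## I. Introduction

The overlap $\operatorname{Tr}[\rho\sigma]$ is the basic quantity in quantum kernel methods and in the comparison of quantum devices. When two optical states meet on beamsplitters, a parity measurement estimates it to error $\epsilon$ from $O(\epsilon^{-2})$ copies [1]. The value of bringing the states together therefore depends on what can be achieved when they stay apart, with only local operations and classical communication (LOCC). In dimension $d$, Anshu, Landau and Liu showed that this costs $\Theta(\epsilon^{-2}+\sqrt d\,\epsilon^{-1})$ copies [2].

For continuous variables, Li *et al.* [1] replaced the dimension by a cutoff on the integral that expresses the overlap through characteristic functions. If the retained region has volume $V$, their protocol uses $\tilde O(V^4\epsilon^{-4})$ copies of states with a reflection symmetry, building on Ref. [3]. They left the lower bound open and conjectured that it is exponential.

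Later work has concentrated on a different assumption, a mean energy of at most $E$ per mode. Wang obtained $O(\epsilon^{-2}+(1+4ME/\epsilon)^{M/2}\epsilon^{-1})$ by Fock-space truncation [4]. A lower bound $\Omega(((E-\frac12)/(100\epsilon))^{M/2}\epsilon^{-1})$ is reported in Ref. [5], tight for fixed $M$ and small $\epsilon$. Tang *et al.* removed the reflection symmetry using homodyne detection [6]. For a cutoff to a product of discs, their bounds give $O(V^{3/2}\epsilon^{-2})$ once the number of shots per setting is optimised. None of these results determines the optimal growth with $M$ under the cutoff of Ref. [1]. That cutoff does not even single out a finite-dimensional subspace, since it allows states of arbitrary energy.

In this work we determine the growth rate. We first lower the dependence on volume to $\sqrt V$, for symmetric regions of any shape. We then show that, for a ball with fixed $\kappa>1$, the volume still overestimates the cost exponentially. The correct effective dimension is $e^{Mg(\kappa-1)}$ to leading order, and a subspace of that dimension can be found from heterodyne data. Finally, we show that the exponent changes discontinuously with the tolerated tail of the characteristic functions.

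## II. Distributed measurement scheme

Alice holds copies of an $M$-mode state $\rho$, and Bob holds copies of $\sigma$. Let $\chi_X(\alpha)=\operatorname{Tr}[XD(\alpha)]$, where $D$ is the displacement operator, and let $d\mu=\pi^{-M}d^{2M}\alpha$. For a measurable region $\mathcal A=-\mathcal A$ of volume $V=\mu(\mathcal A)$, define

$$
F=\operatorname{Tr}[\rho\sigma]=\int_{\mathbb C^M}\chi_\rho\overline{\chi_\sigma}\,d\mu,
\qquad
F_{\mathcal A}=\int_{\mathcal A}\chi_\rho\overline{\chi_\sigma}\,d\mu .
\tag{1}
$$

The promise in the formal version of Theorem 3 of Ref. [1] is

$$
|F-F_{\mathcal A}|\le\epsilon/2 ,
\tag{2}
$$

with $\mathcal A$ the ball $|\alpha|^2\le\kappa M$, so that $V=(\kappa M)^M/M!$. We write $N(M,\kappa,\epsilon)$ for the least number of copies per party with which LOCC estimates $F$ to error $\epsilon$, with probability at least $2/3$, for every pair satisfying this promise.

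Our basic scheme has three steps.

1. Each party chooses a photon-number cutoff by counting photons in $O(\epsilon^{-2})$ copies.
2. Alice forms a classical shadow [7] of her truncated state and sends it to Bob.
3. Bob deletes the part of its characteristic function outside $\mathcal A$, truncates the resulting observable, and measures it on his copies.

The cutoffs may be enormous, but they drop out of the variance bound.

**Theorem 1.** *Let $0<\epsilon<1/2$. For any $\mathcal A=-\mathcal A$ of finite volume $V$ and any two states, single-copy measurements and one-way classical communication estimate $F_{\mathcal A}$ to error $\epsilon$, with probability at least $2/3$, from $O(\epsilon^{-2}+\sqrt V\epsilon^{-1})$ copies. Under (2), the same bound holds for $F$. For the ball, if $\epsilon\le1/16$ and $\kappa M\ge400(M^2+\log\epsilon^{-1})$, then*

$$
N(M,\kappa,\epsilon)=\Theta\big(\epsilon^{-2}+\sqrt V\epsilon^{-1}\big).
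$$

*The implied constants are universal.*

The main ideas are outlined in Methods, and all proofs are in the Supplementary Information.

## III. Sample complexity optimality

Theorem 1 settles the case of very large balls. The regime emphasised in Ref. [1] has $\kappa$ fixed and $M$ growing. It is governed by

$$
g(x)=(x+1)\log(x+1)-x\log x ,
$$

the entropy of a thermal mode with mean photon number $x$. Logarithms are natural.

**Theorem 2.** *Fix $\kappa>0$ and $0<\epsilon<1/2$, and let $M\to\infty$. If $\kappa>1$, then*

$$
\log N(M,\kappa,\epsilon)=\tfrac M2\,g(\kappa-1)+O(\sqrt M).
$$

*If $\kappa=1$, then $N\le e^{o(M)}$. If $\kappa<1$, then $N=0$ for all large $M$.*

Every lower bound in this paper uses pure states with real Fock amplitudes. These satisfy $\chi(\alpha)=\chi(-\alpha^*)$, so they are self-reflective about known axes. Theorem 2 is therefore also the exact answer for the class considered in Ref. [1]. Table I compares the bounds.

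**Table I.** Growth of the copy number per mode, $\lim N^{1/M}$, at fixed $\kappa>1$ and fixed $\epsilon<1/2$. The last two rows use the notation of Section IV.

| Setting | Result | Growth per mode | At $\kappa=3$ |
|---|---|---|---|
| Joint measurement | Optimal [1] | $1$ | $1$ |
| LOCC, promise (2), self-reflective | Upper bound [1] | $(e\kappa)^4$ | $4422$ |
| LOCC, promise (2) | Upper bound, Theorem 1 | $\sqrt{e\kappa}$ | $2.86$ |
| LOCC, promise (2) | Optimal, Theorem 2 | $e^{g(\kappa-1)/2}$ | $2.60$ |
| LOCC, confined, $\epsilon_1<\epsilon<\epsilon_2$ | Optimal, Theorem 3 | $e^{g(\kappa-1)/2}$ | $2.60$ |
| LOCC, confined, $\epsilon>\epsilon_2$ | Optimal, Theorem 3 | $e^{g((\kappa-1)/2)/2}$ | $2$ |

The argument $\kappa-1$ is twice what one might expect. A typical $K$-photon state $\phi$ has its characteristic function near $|\alpha|^2=2K+M$, which suggests that the ball accommodates $(\kappa-1)/2$ photons per mode. However, the coherence $|0\rangle\langle\phi|$ lies near $|\alpha|^2=K+M$. A small admixture of $\phi$ to the vacuum can thus carry twice as many photons. It changes the overlap at first order in its weight, while the tail changes only at second order.

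## IV. Comparison of confined states

This mechanism suggests that the size of the tail matters. We call a state $\omega$ *$\tau$-confined* if

$$
\int_{|\alpha|^2>\kappa M}|\chi_\omega|^2\,d\mu\le\tau .
\tag{3}
$$

This quantifies the informal hypothesis of Ref. [1] that each characteristic function is limited to the ball. By Cauchy–Schwarz, two $(\epsilon/2)$-confined states satisfy (2). Let $N_\tau$ be the LOCC copy complexity when the only promise is that both states are $\tau$-confined.

**Theorem 3.** *Fix $\kappa>1$, $0<\tau<1/4$ and $0<\epsilon<1/2$. Set*

$$
\epsilon_1=2\sqrt{1-\tau}\,\big(1-\sqrt{1-\tau}\big),\qquad
\epsilon_2=2\sqrt\tau\,\big(1-\sqrt\tau\big),
$$

*so that $0<\epsilon_1<\epsilon_2<1/2$. As $M\to\infty$:*

*(a) If $\epsilon<\epsilon_1$, then $N_\tau=\infty$ for all large $M$.*

*(b) If $\epsilon_1<\epsilon<\epsilon_2$, then $\log N_\tau=\frac M2g(\kappa-1)+O(\sqrt M)$.*

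*(c) If $\epsilon>\epsilon_2$, then $\log N_\tau=\frac M2g\big(\frac{\kappa-1}2\big)+o(M)$.*

For small tails, $\epsilon_1\approx\tau$ and $\epsilon_2\approx2\sqrt\tau$. An arbitrarily small gain in precision across $\epsilon_2$ multiplies the cost by an exponential factor, whose base approaches $\sqrt2$ per mode for large $\kappa$.

## V. Discussion

Under the promise of Ref. [1] and at fixed precision, joint measurement has an exponential advantage exactly when $\kappa>1$. The advantage is $e^{Mg(\kappa-1)/2}$ up to subexponential factors. Reflection symmetry makes the characteristic function easy to learn at chosen points [3], yet it has no effect on this exponent.

Our bounds count copies. The protocols use general non-Gaussian local measurements, and we do not bound their circuit size or classical communication. Whether Gaussian measurements or passive optics can reach the same exponents remains open. We have also not determined the behaviour exactly at $\epsilon_1$ and $\epsilon_2$.

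## Methods

### Learning the relevant subspace

A coherence $|u\rangle\langle v|$ has weight inside the ball only if $u$ overlaps the translates $D(\alpha)v$ with $\alpha\in\mathcal A$. We therefore look at the large eigenvalues of

$$
G_\omega=\int e^{-s|\alpha|^2}D(\alpha)\,\omega\,D(\alpha)^\dagger\,d\mu(\alpha),\qquad s>0 .
\tag{4}
$$

Up to normalisation, this is the output of an additive-noise channel. For $s<1$ that channel has a standard measure-and-prepare form, so heterodyne data estimate $G_\omega$. Its minimum output Rényi entropy [8] bounds the number of large eigenvalues for every input, whatever its energy. The choice $s\sim M^{-1/2}$ makes the learning cost subexponential and gives the exponent $g(\kappa-1)$.

For Theorem 3(c), a constant number of displaced Fock subspaces is enough. Their centres are averages of heterodyne outcomes, which we analyse by the counting argument of Ref. [12].

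### Lower bounds

As in Ref. [2], we superpose a fixed reference state with a random one. The random state must now be real. We compare random signs with random phases on the collision-free subspace, as in Ref. [9], and then apply partial transposition, as in Refs. [10, 11]. The remaining work is to find the largest such family allowed by each promise.

---

# Supplementary Information

## SI. Photonic states

### A. Preliminary

We write $\langle X,Y\rangle=\operatorname{Tr}[X^\dagger Y]$, $\|\cdot\|_q$ for Schatten norms, and $r=\kappa M$. The complement of a projector $P$ is $Q$, with the same decorations. Except in Section SII A, $\mathcal A$ is the ball. We use the following standard facts [13].

**Plancherel.** The map $X\mapsto\chi_X$ extends to a unitary from Hilbert–Schmidt operators onto $L^2(\mu)$. Let $\mathcal R$ be the orthogonal projection that multiplies $\chi_X$ by $1_{\mathcal A}$, and let $\mathcal R^\perp=\mathrm{id}-\mathcal R$. Since $\mathcal A=-\mathcal A$, it commutes with taking adjoints. We have $F_{\mathcal A}=\langle\mathcal R\rho,\mathcal R\sigma\rangle$, and (3) reads $\|\mathcal R^\perp\omega\|_2\le\sqrt\tau$.

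**Convolution.** Conjugation by $D(\beta)$ multiplies $\chi_X(\gamma)$ by $e^{\beta^\dagger\gamma-\gamma^\dagger\beta}$. For states $\omega,\omega'$, the function

$$
f_{\omega,\omega'}(\beta)=\operatorname{Tr}[\omega D(\beta)\omega'D(\beta)^\dagger]
$$

is a probability density with respect to $\mu$. Its Fourier transform, with the kernel just displayed, is $\chi_\omega\overline{\chi_{\omega'}}$.

**Heterodyne detection.** The outcome $\beta$ has density $\langle\beta|\omega|\beta\rangle$, with Fourier transform $\chi_\omega(\gamma)e^{-|\gamma|^2/2}$. Let $\Gamma_k$ be a sum of $k$ independent unit exponentials, so that its mean and variance are $k$. For fixed $c$,

$$
|\beta-c|^2\ \text{ has the law of }\ \Gamma_{n+M},
\tag{S1}
$$

where $n$ is distributed as the total photon number of $D(c)^\dagger\omega D(c)$.

**Counting.** There are $\binom{K+M}M$ Fock states with at most $K$ photons, and $\binom{K+M-1}K$ with exactly $K$. For $K=\Theta(M)$, both numbers have logarithm $Mg(K/M)+O(\log M)$.

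We also use three published results.

**Shadows** [7]. Measure a state $\xi$ on $\mathbb C^m$ in a Haar-random basis, with outcome vector $u$. The snapshot $\hat\xi=(m+1)|u\rangle\langle u|-1$ satisfies, for Hermitian $O$,

$$
\mathbb E\hat\xi=\xi,\qquad \operatorname{Var}\operatorname{Tr}[O\hat\xi]\le3\|O\|_2^2 .
\tag{S2}
$$

**Output norms** [8, Eq. (11), with noise parameter $1/s$]. For every $M$-mode state $\omega$, every $s>0$ and every integer $k\ge1$,

$$
\operatorname{Tr}G_\omega^k\le\big((1+s)^k-1\big)^{-M}.
\tag{S3}
$$

**Smoothness** [14]. For $q\ge2$,

$$
\tfrac12\big(\|X+Y\|_q^2+\|X-Y\|_q^2\big)\le\|X\|_q^2+(q-1)\|Y\|_q^2 .
\tag{S4}
$$

### B. Weight inside the ball

For positive trace-class $X,Y$, define

$$
I(X,Y)=\int_{\mathcal A}\operatorname{Tr}[XD(\alpha)YD(\alpha)^\dagger]\,d\mu .
$$

This is nonnegative and additive in each argument. Since $1_{\mathcal A}\le e^{s(r-|\alpha|^2)}$,

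$$
I(X,\omega)\le e^{sr}\operatorname{Tr}[XG_\omega].
\tag{S5}
$$

**Lemma S1.** *For a state $\omega$ and projectors $B,C$,*

$$
\|\mathcal R(B\omega C)\|_2\le2\,I(B\omega B,C\omega C)^{1/4}.
$$

*Proof.* Write $\omega=\sum_i\lambda_i\pi_i$ with orthogonal rank-one projectors $\pi_i$, and put $I=I(B\omega B,C\omega C)$. By Plancherel, $\|\mathcal R(B\pi_iC)\|_2^2=I(B\pi_iB,C\pi_iC)$. Hence

$$
\sum_i\lambda_i^2\|\mathcal R(B\pi_iC)\|_2^2\le I .
$$

At most $1/t$ eigenvalues exceed $t$. By Cauchy–Schwarz, they contribute at most $\sqrt{I/t}$ to $\|\mathcal R(B\omega C)\|_2$. The rest of $\omega$ has Hilbert–Schmidt norm at most $\sqrt t$. Take $t=\sqrt I$, or let $t\to0$ if $I=0$. ∎

## SII. Distributed overlap estimation

### A. The estimator

**Lemma S2.** *Let Alice and Bob know finite-rank projectors $P_A$ and $P_B$ respectively, and let $\mathcal T\in\{\mathrm{id},\mathcal R\}$. With $n$ copies each, single-copy measurements and one-way communication give an unbiased estimate of $\langle P_B\sigma P_B,\mathcal T(P_A\rho P_A)\rangle$ with variance at most*

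$$
\frac5n+\frac{4v}{n^2},\qquad v=\operatorname{rank}P_B .
$$

*If $\mathcal T=\mathcal R$, the bound also holds with $v=V$.*

*Proof.* Alice measures $\{P_A,Q_A\}$ on each copy. On outcome $Q_A$ she records the zero operator. Otherwise she records a snapshot on the range of $P_A$. She sends the average $\bar\rho$ to Bob.

By (S2), each record has mean $P_A\rho P_A$, and its pairing with a Hermitian $O$ has second moment at most $4\|O\|_2^2$. Thus $\Delta=\bar\rho-P_A\rho P_A$ has mean zero and covariance at most $4/n$ times the identity on Hermitian operators.

Let $\mathcal L(X)=P_B\mathcal T(X)P_B$, a Hilbert–Schmidt contraction. Bob measures the observable $\mathcal L(\bar\rho)$ on each copy and averages the outcomes. This estimate is unbiased. Let $\{E_a\}$ be a Hermitian orthonormal basis of the operators on the range of $P_A$. By the law of total variance, the variance is at most

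$$
\frac4n+\frac1n\,\mathbb E\|\mathcal L(\bar\rho)\sqrt\sigma\|_2^2
\le\frac4n+\frac1n\Big(1+\frac4n\sum_a\|\mathcal L(E_a)\sqrt\sigma\|_2^2\Big).
$$

Let $\{e_j\}$ be an orthonormal basis of the range of $P_B$. For a unit vector $\psi$, self-adjointness of $\mathcal T$ and Bessel's inequality give

$$
\sum_a\|\mathcal L(E_a)\psi\|^2
=\sum_{j,a}\big|\langle\mathcal T(|e_j\rangle\langle P_B\psi|),E_a\rangle\big|^2
\le\sum_j\big\|\mathcal T(|e_j\rangle\langle P_B\psi|)\big\|_2^2 .
$$

The last sum is at most $\operatorname{rank}P_B$. For $\mathcal T=\mathcal R$ it equals

$$
\int_{\mathcal A}\sum_j|\langle P_B\psi|D(\alpha)|e_j\rangle|^2\,d\mu\le V .
$$

Averaging over the eigenvectors of $\sigma$ finishes the proof. ∎

*Proof of the upper bound in Theorem 1.* Put $\eta=\epsilon^2/32$. Each party measures the total photon number of $\lceil3/\eta\rceil$ copies of its state $\omega$. It lets $P$ project onto photon numbers up to the largest one observed. Then $\operatorname{Tr}[Q\omega]>\eta$ has probability at most $(1-\eta)^{3/\eta}<1/20$. Outside this event,

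$$
\|\omega-P\omega P\|_2^2\le2\|Q\omega\|_2^2\le2\eta=(\epsilon/4)^2 .
$$

The two truncations therefore change $F_{\mathcal A}$ by at most $\epsilon/2$. By Lemma S2 and Chebyshev's inequality, $O(\epsilon^{-2}+\sqrt V\epsilon^{-1})$ further copies give statistical error at most $\epsilon/2$ with probability $9/10$. To estimate $F$ under (2), run this protocol with $\epsilon/2$ in place of $\epsilon$. ∎

### B. Learning a subspace

**Lemma S3.** *Let $0<s<1$, $\theta>0$, $0<\delta<1$ and $q=2+M\log(1/s)$. From $L=\lceil30q/(\theta\delta)^2\rceil$ heterodyne outcomes of any state $\omega$, one can construct a finite-rank projector $S$ such that, with probability at least $1-\delta$:*

1. *$\operatorname{rank}S\le\theta^{-k}((1+s)^k-1)^{-M}$ for every integer $k\ge1$;*
2. *$I(X,\omega)\le3\theta e^{sr}\operatorname{Tr}X$ for every trace-class $X\ge0$ with $SX=0$.*

*Proof.* Let $\hat n$ be the total photon number, and set $Y_\beta=D(\beta)(1-s)^{\hat n}D(\beta)^\dagger$. The operator $(1-s)^{\hat n}$ has characteristic function $s^{-M}e^{-(1/s-1/2)|\gamma|^2}$. For a heterodyne outcome $\beta$, it follows that $\mathbb EY_\beta$ has characteristic function $s^{-M}e^{-|\gamma|^2/s}\chi_\omega(\gamma)$. So does $G_\omega$, and hence $\mathbb EY_\beta=G_\omega$.

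Let $\hat G$ be the average of the $L$ sampled operators. Since $0\le Y_\beta\le1$ and $\operatorname{Tr}Y_\beta=s^{-M}$, we have $\|Y_\beta\|_q\le e$. Symmetrising with independent random signs $\varsigma_l$ and iterating (S4) gives

$$
\mathbb E\|\hat G-G_\omega\|_\infty
\le\frac2L\,\mathbb E\Big\|\sum_l\varsigma_lY_{\beta_l}\Big\|_q
\le2e\sqrt{q/L}\le\theta\delta .
$$

Thus $\|\hat G-G_\omega\|_\infty\le\theta$ with probability at least $1-\delta$.

Let $S$ be the spectral projector of $\hat G$ for $(2\theta,\infty)$. On this event, $G_\omega$ has expectation greater than $\theta$ in every unit vector in the range of $S$. By the min–max principle, $\theta^k\operatorname{rank}S\le\operatorname{Tr}G_\omega^k$, so (S3) gives the first claim. In unit vectors in the kernel of $S$, the expectation is at most $3\theta$, so (S5) gives the second. ∎

Projecting a state can change its heterodyne distribution. We therefore iterate the lemma until the projector captures almost no new weight.

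**Proposition S4.** *Fix $\kappa>1$ and $0<\eta<1$. For large $M$ and arbitrary $\rho,\sigma$, an LOCC protocol with $e^{O(\sqrt M)}$ copies produces a projector $P$, known to both parties, such that with probability at least $9/10$,*

$$
\operatorname{rank}P\le e^{Mg(\kappa-1)+O(\sqrt M)},\qquad
\|\mathcal R(\omega-P\omega P)\|_2\le\eta\quad(\omega=\rho,\sigma).
$$

*Proof.* Set $J=\lceil1440/\eta^2\rceil$, $\delta=1/(40J)$ and $k=\lceil\sqrt M\rceil$. Define $s$ and $\theta$ by

$$
(1+s)^k=\frac\kappa{\kappa-1},\qquad 3\theta e^{sr}=(\eta/12)^4 .
$$

Then $ks=\log\frac\kappa{\kappa-1}+O(M^{-1/2})$, and $s<1$ for large $M$.

Start from $P_0=0$. In round $j=0,\dots,J-1$, each party measures $\{P_j,Q_j\}$ on fresh copies and ignores the result. This prepares

$$
\omega_j=P_j\omega P_j+Q_j\omega Q_j .
$$

It applies Lemma S3 to $\omega_j$ and announces the projector. Let $P_{j+1}$ project onto the span of the ranges of $P_j$ and the two announced projectors. At the end, choose $j\in\{0,\dots,J-1\}$ uniformly and output $P=P_j$. The protocol uses $JL=e^{O(\sqrt M)}$ copies per party.

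All $2J$ applications of the lemma succeed with probability at least $19/20$. In that case

$$
\operatorname{rank}P\le2J\theta^{-k}(\kappa-1)^M
=e^{O(k)+ksr}(\kappa-1)^M
=e^{Mg(\kappa-1)+O(\sqrt M)} .
$$

Put $W=P_{j+1}-P_j$. The $J$ increments are orthogonal projectors, so $\mathbb E\operatorname{Tr}[(\rho+\sigma)W]\le2/J$. With probability at least $19/20$, this trace is at most $40/J\le(\eta/6)^2$.

Suppose both events hold, and let $C\in\{P,Q\}$. We have $Q=W+Q_{j+1}$ and $C\omega C\le\omega_j$. Lemmas S1 and S3 give

$$
\|\mathcal R(Q\omega C)\|_2
\le\sqrt{\operatorname{Tr}[W\omega]}+2\,I(Q_{j+1}\omega Q_{j+1},\omega_j)^{1/4}
\le\frac\eta6+\frac\eta6 .
$$

The result follows from $\omega-P\omega P=Q\omega Q+Q\omega P+(Q\omega P)^\dagger$. ∎

*Proof of the upper bounds in Theorem 2.* For $\kappa>1$, apply Proposition S4 with $\eta=\epsilon/8$. Then

$$
\big|F_{\mathcal A}-\langle\mathcal R(P\rho P),\mathcal R(P\sigma P)\rangle\big|\le\epsilon/4 .
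$$

Lemma S2 estimates the second term to error $\epsilon/4$, with probability $9/10$, from $e^{Mg(\kappa-1)/2+O(\sqrt M)}$ copies. Together with (2), the total error is at most $\epsilon$.

For $\kappa=1$, obtain $P$ from Proposition S4 applied to any $\kappa'>1$. Its guarantee also holds for the smaller ball. Since $g(\kappa'-1)\to0$ as $\kappa'\to1$, we get $N\le e^{o(M)}$.

For $\kappa<1$, let $k\to\infty$ in (S3) to obtain $\|G_\omega\|_\infty\le(1+s)^{-M}$. Take $s=1/\kappa-1$. For pure $\omega$, (S5) gives

$$
\|\mathcal R\omega\|_2^2=I(\omega,\omega)\le(\kappa e^{1-\kappa})^M .
$$

Convexity extends the bound on $\|\mathcal R\omega\|_2^2$ to mixed states. Hence $|F_{\mathcal A}|\le(\kappa e^{1-\kappa})^M\to0$, and under (2) the answer $0$ is correct for large $M$. ∎

## SIII. Optimality

### A. A hard family of real states

Let $|0\rangle$ be the vacuum, and let $|1\rangle,\dots,|d\rangle$ label distinct non-vacuum Fock basis states. For $0<p<1$ and $z\in\mathbb C^d$ with entries of modulus one, define

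$$
|\phi_z\rangle=\frac1{\sqrt d}\sum_{i=1}^dz_i|i\rangle,\qquad
|\psi_z\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|\phi_z\rangle .
$$

We write $\phi_z,\psi_z$ for the density operators, and put $h(p)=2p(1-p)$. The pairs $(\psi_z,\psi_z)$ and $(\psi_z,\psi_{-z})$ have overlaps $1$ and $1-2h(p)$.

For $x\in\{\pm1\}^d$, the state $\psi_x$ equals its transpose in the Fock basis. It is self-reflective because $D(\alpha)^{\mathsf T}=D(-\alpha^*)$.

**Lemma S5.** *Let $\epsilon<h(p)$. Suppose an $N$-copy LOCC protocol estimates the overlaps of both $(\psi_x,\psi_x)$ and $(\psi_x,\psi_{-x})$ to error $\epsilon$, with probability at least $2/3$, for at least $9/10$ of all $x\in\{\pm1\}^d$. Then $N\ge\sqrt d/(45p)$.*

*Proof.* With independent uniform signs $x_i$ and independent uniform phases $z_i$, set

$$
X_\pm=\mathbb E_x\big[\psi_x^{\otimes N}\otimes\psi_{\pm x}^{\otimes N}\big],\qquad
Z_\pm=\mathbb E_z\big[\psi_z^{\otimes N}\otimes\psi_{\pm z}^{\otimes N}\big].
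$$

Accept when the estimate exceeds $1-h(p)$. The acceptance operator $E$ satisfies

$$
\operatorname{Tr}[E(X_+-X_-)]\ge\tfrac9{10}\cdot\tfrac13-\tfrac1{10}=\tfrac15 .
$$

Let a tilde denote transposition of Bob's systems. Because the test is LOCC, both $0\le E\le1$ and $0\le\tilde E\le1$. The states $\tilde Z_\pm$ are obtained by replacing $z$ with $\bar z$ on Bob's side.

Let $\Pi$ project onto the basis strings in $\{0,\dots,d\}^{2N}$ with no repeated nonzero label. Every pure state in these six mixtures has the same weight $w<1$ outside $\Pi$, and

$$
w\le\binom{2N}2\frac{p^2}d\le\frac{2N^2p^2}d .
$$

Each mixture $Y$ is therefore within trace distance $\sqrt w$ of $\Pi Y\Pi/(1-w)$.

A string retained by $\Pi$ has disjoint sets $S,T$ of nonzero labels on Alice's and Bob's sides. Write $z_S=\prod_{i\in S}z_i$. Up to a positive factor independent of $z$ and of the sign, the amplitude of the string is $(\pm1)^{|T|}z_Sz_T$. For two such strings,

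$$
\mathbb E[x_Sx_Tx_{S'}x_{T'}]
=\mathbb E[z_Sz_T\bar z_{S'}\bar z_{T'}]
=\mathbf 1[S\cup T=S'\cup T'] .
$$

Hence $\Pi X_\pm\Pi=\Pi Z_\pm\Pi$. After partial transposition, disjointness gives

$$
\mathbb E[z_S\bar z_T\bar z_{S'}z_{T'}]=\mathbf 1[S=S',\ T=T'] .
$$

The sign $(\pm1)^{|T|+|T'|}$ equals one on all these terms, so $\Pi\tilde Z_+\Pi=\Pi\tilde Z_-\Pi$. Consequently

$$
\tfrac15\le4\sqrt w+\operatorname{Tr}[E(Z_+-Z_-)]
=4\sqrt w+\operatorname{Tr}[\tilde E(\tilde Z_+-\tilde Z_-)]
\le6\sqrt w\le\frac{9Np}{\sqrt d}.\qquad∎
$$

### B. Fitting the family into the ball

Put $t_K=\Pr[\Gamma_{K+M}>r]$, and suppose each of $|1\rangle,\dots,|d\rangle$ has at most $K$ photons. The characteristic function of $|0\rangle\langle\phi_x|$ is $\langle\phi_x|\alpha\rangle$. Its squared modulus is a heterodyne density, so (S1) bounds its weight outside the ball by $t_K$. Expanding $\psi_x$ gives

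$$
\|\mathcal R^\perp\psi_x\|_2\le\sqrt{t_0}+2\sqrt{p\,t_K}+p\,\|\mathcal R^\perp\phi_x\|_2 .
\tag{S6}
$$

For $a>0$, we use all non-vacuum Fock states with at most $K$ photons, where

$$
K=\lfloor r-a\sqrt r\rfloor-M,\qquad d=\binom{K+M}M-1 .
\tag{S7}
$$

When $K\ge1$, Chebyshev's inequality gives $t_0\le t_K\le a^{-2}$.

**Proposition S6.** *Fix $\kappa>1$, $0<p<\sqrt\tau<1$ and $0<\epsilon<h(p)$. Then $\log N_\tau\ge\frac M2g(\kappa-1)-O(\sqrt M)$.*

*Proof.* Choose a constant $a$ with $p+3/a\le\sqrt\tau$. By (S6), every $\psi_x$ is $\tau$-confined. Since $K=(\kappa-1)M-O(\sqrt M)$, we have $\log d=Mg(\kappa-1)-O(\sqrt M)$. Apply Lemma S5. ∎

*Proof of the lower bound in Theorem 2.* Take $\tau=\epsilon/2$ and $p=\epsilon$. Both $p<\sqrt\tau$ and $\epsilon<h(p)$ follow from $\epsilon<1/2$. Two $\tau$-confined states satisfy (2), so Proposition S6 gives the bound. ∎

*Proof of the lower bound in Theorem 1.* The hypotheses give $\sqrt r\ge20M$ and $t_0\le2^Me^{-r/2}\le\epsilon^2/25$. Take $p=\epsilon$, and $a=8$ in (S7). By (S6),

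$$
\|\mathcal R^\perp\psi_x\|_2\le\big(\tfrac15+\tfrac14+\tfrac14\big)\sqrt\epsilon<\sqrt{\epsilon/2},
$$

so (2) holds. Also $K\ge r-10\sqrt r$, whence

$$
d+1\ge K^M/M!\ge V(1-10M/\sqrt r)\ge V/2 .
$$

Since $V\ge(r/M)^M\ge4$, we have $d\ge V/4$. Lemma S5 gives $N\ge\sqrt V/(90\epsilon)$.

For the other term we use the two-point argument of Refs. [1, 2]. Let Bob hold the vacuum, and let Alice hold $\sqrt{1/2\pm2\epsilon}\,|0\rangle+\sqrt{1/2\mp2\epsilon}\,|1\rangle$. Promise (2) holds because $\sqrt{t_0}\le\epsilon/2$. The two overlaps differ by $4\epsilon$, while the $N$-copy inputs have trace distance $\sqrt{1-(1-16\epsilon^2)^N}\le4\epsilon\sqrt N$. This must be at least $1/3$, so $N\ge1/(144\epsilon^2)$. ∎

## SIV. Confined states

### A. Learning a smaller subspace

Proposition S4 controls all three blocks outside $P\omega P$. If we only need to control $Q\omega Q$, half as many photons are enough.

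**Proposition S7.** *Fix $\kappa>1$, $\nu>(\kappa-1)/2$ and $0<\eta<1$. For large $M$ and arbitrary $\rho,\sigma$, an LOCC protocol with $O(1)$ copies produces a common projector $P$ of rank at most $e^{Mg(\nu)+O(\log M)}$ such that, with probability at least $9/10$,*

$$
\|\mathcal R(Q\omega Q)\|_2\le\eta\quad(\omega=\rho,\sigma).
$$

*Proof.* Choose $\ell>\kappa+1$ and an integer $k\ge2$ such that

$$
\ell'=\frac\ell2\Big(\frac k{k-1}\Big)^2<\nu+1 .
$$

Put $K=\lfloor\nu M\rfloor$. Let $S_c$ be the projector onto at most $K$ photons, displaced by $c$. We first prove the following claim.

*There is a constant $c_0>0$ such that, for large $M$, every state $\xi$ with $\|\mathcal R\xi\|_2\ge\eta$ satisfies $\mathbb E\operatorname{Tr}[\xi S_c]\ge c_0$, where $c$ is the mean of $k-1$ independent heterodyne outcomes of $\xi$.*

Let $\alpha$ have density $f_{\xi,\xi}$. By Lemma S1,

$$
\Pr[|\alpha|^2\le r]=I(\xi,\xi)\ge(\eta/2)^4 .
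$$

The difference $\beta-\beta'$ of two independent heterodyne outcomes has Fourier transform $|\chi_\xi(\gamma)|^2e^{-|\gamma|^2}$. It therefore has the law of $\alpha+\zeta$, where $\zeta$ is an independent standard complex Gaussian vector. Given $\alpha$ in the ball, $|\alpha+\zeta|^2$ has mean at most $(\kappa+1)M$ and variance at most $(2\kappa+1)M$. For large $M$, Chebyshev's inequality yields

$$
\Pr[|\beta-\beta'|^2\le\ell M]\ge u:=\tfrac12(\eta/2)^4 .
$$

Draw two independent groups $\beta_1,\dots,\beta_k$ and $\beta'_1,\dots,\beta'_k$ of heterodyne outcomes. By Jensen's inequality, applied once to each group, all $k^2$ squared cross distances are at most $\ell M$ with probability at least $u^{k^2}$. Writing bars for group means, on that event

$$
\frac1k\sum_i|\beta_i-\bar\beta|^2+\frac1k\sum_j|\beta'_j-\bar\beta'|^2
\le\frac1{k^2}\sum_{i,j}|\beta_i-\beta'_j|^2\le\ell M .
$$

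So one of the $2k$ points is within squared distance $\ell M/2$ of its group mean. That point is within squared distance $\ell'M$ of the mean of the other $k-1$ points in its group. For a fresh outcome $\beta$, symmetry and (S1) give

$$
\frac{u^{k^2}}{2k}\le\Pr[|\beta-c|^2\le\ell'M]
\le\mathbb E\operatorname{Tr}[\xi S_c]+\Pr[\Gamma_{K+M}\le\ell'M].
$$

The last term tends to zero because $\ell'<\nu+1$. This proves the claim with $c_0=u^{k^2}/(4k)$.

Now start from $P_0=0$ and run $J=\lceil20/(\eta^kc_0)\rceil$ rounds. In round $j$, each party measures $\{P_j,Q_j\}$ on $k-1$ copies. If every outcome is $Q_j$, it heterodynes those copies and announces the mean $c$. Form $P_{j+1}$ by adjoining the ranges of the announced $S_c$ to that of $P_j$. Each $P_j$ has rank at most $2J\binom{K+M}M$.

Call round $j$ bad for $\omega$ if $\|\mathcal R(Q_j\omega Q_j)\|_2>\eta$. In that case $w=\operatorname{Tr}[Q_j\omega]\ge\eta$, and the claim applies to $\xi=Q_j\omega Q_j/w$. The party announces a centre with probability $w^{k-1}$, and then

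$$
\operatorname{Tr}[\omega(P_{j+1}-P_j)]=w\operatorname{Tr}[\xi P_{j+1}]\ge w\operatorname{Tr}[\xi S_c].
$$

Conditional on the past, a bad round thus increases $\operatorname{Tr}[\omega P_j]$ by at least $\eta^kc_0$ in expectation. This trace never decreases and is at most one. The expected number of rounds that are bad for either party is therefore at most $2/(\eta^kc_0)\le J/10$. Output $P_j$ for a uniformly random $j\in\{0,\dots,J-1\}$. ∎

### B. Proof of Theorem 3

Put $p_1=1-\sqrt{1-\tau}$ and $p_2=\sqrt\tau$. Then $\epsilon_i=h(p_i)$ and $2p_1-p_1^2=\tau$. Also $p_1<\tau<p_2<1/2$, and $h$ is increasing on $[0,1/2]$.

**Upper bounds.** Let $\omega$ be $\tau$-confined, and let $X$ be either $\omega-P\omega P$ or $Q\omega Q$. In both cases $\|X\|_2^2=\langle X,\omega\rangle$. If $\|\mathcal RX\|_2\le\eta$, then

$$
\|X\|_2^2=\langle\mathcal RX,\omega\rangle+\langle X,\mathcal R^\perp\omega\rangle\le\eta+\sqrt\tau\,\|X\|_2 ,
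$$

and so

$$
\|X\|_2\le\sqrt\tau+\sqrt\eta .
\tag{S8}
$$

Define $a,b\ge0$ and $\zeta\in\mathbb C$ by

$$
a^2=\langle P\rho P,P\sigma P\rangle,\qquad
b^2=\langle Q\rho Q,Q\sigma Q\rangle,\qquad
\zeta=\langle P\sigma Q,P\rho Q\rangle .
$$

The operators $\sqrt\rho P\sqrt\sigma$ and $\sqrt\rho Q\sqrt\sigma$ have Hilbert–Schmidt norms $a,b$ and inner product $\zeta$. Their sum has squared norm $F$. Moreover $a^2\le\operatorname{Tr}[P\rho]\operatorname{Tr}[P\sigma]$, and likewise for $b$ with $Q$. By Cauchy–Schwarz,

$$
F=a^2+2\operatorname{Re}\zeta+b^2,\qquad|\zeta|\le ab,\qquad a+b\le1 .
\tag{S9}
$$

Lemma S2 with $\mathcal T=\mathrm{id}$ estimates $a^2$ to any fixed precision, with probability $9/10$, from $O(1+\sqrt{\operatorname{rank}P})$ copies.

*Part (b).* Choose $p\in(p_1,1/3)$ with $h(p)<\epsilon$. Choose $\eta$ with $(\sqrt\tau+\sqrt\eta)^2\le2p-p^2$, and take $P$ from Proposition S4. By (S8) and Cauchy–Schwarz over the three blocks,

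$$
2|\zeta|+b^2\le2p-p^2 .
$$

In particular $F-a^2\le2p-p^2$. For the lower estimate there are two cases.

- If $b\ge p$, the same inequality gives $F-a^2\ge2b^2-(2p-p^2)\ge-2p+3p^2$.
- If $b\le p$, then (S9) gives $F-a^2\ge-2b+3b^2\ge-2p+3p^2$, because $p<1/3$.

Hence $|F-(a^2+p^2)|\le h(p)<\epsilon$. It suffices to estimate $a^2$ to error $\epsilon-h(p)$ and add $p^2$.

*Part (c).* Choose $p\in(p_2,1/2)$ with $h(p)<\epsilon$. Choose $\eta$ with $\sqrt\tau+\sqrt\eta\le p$, and take $P$ from Proposition S7. Then (S8) gives $b\le p$, and (S9) gives

$$
\sqrt F\in[\max(a-p,0),\ \min(a+p,1)] .
$$

This is a subinterval of $[0,1]$ of length at most $2p$. Its image under squaring has length at most $1-(1-2p)^2=2h(p)$. The midpoint of that image is therefore within $h(p)<\epsilon$ of $F$.

The midpoint is a uniformly continuous function of $a^2\in[0,1]$, so a fixed-precision estimate of $a^2$, clipped to $[0,1]$, suffices. The cost is $e^{Mg(\nu)/2+O(\log M)}$ for every fixed $\nu>(\kappa-1)/2$. Let $\nu$ decrease to $(\kappa-1)/2$.

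**Lower bounds.**

*Part (a).* Choose $p<p_1$ with $h(p)>\epsilon$. For any $d$ and any choice of Fock states,

$$
\|\mathcal R^\perp\psi_x\|_2
\le\sqrt{t_0}+\big\|\psi_x-(1-p)|0\rangle\langle0|\big\|_2
=\sqrt{t_0}+\sqrt{2p-p^2}.
$$

We have $2p-p^2<\tau$, and $t_0\to0$ because $\kappa>1$. For large $M$, all these states are therefore $\tau$-confined. Lemma S5 applies with arbitrarily large $d$, so $N_\tau=\infty$.

*Part (b).* Choose $p<p_2$ with $h(p)>\epsilon$ and apply Proposition S6.

*Part (c).* Take $p=1/2$, so that $h(p)=1/2>\epsilon$. Fix $0<\nu<(\kappa-1)/2$, and use all $d$ Fock states with exactly $K=\lfloor\nu M\rfloor$ photons. Then $t_0,t_K\to0$. The functions $1$ and $x_ix_j$, for $i<j$, are orthonormal. Expanding $\phi_x$ in them gives

$$
\mathbb E_x\|\mathcal R^\perp\phi_x\|_2^2
\le\frac1d+\frac2{d^2}\sum_{i,j}\int_{|\alpha|^2>r}|\langle j|D(\alpha)|i\rangle|^2\,d\mu .
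\tag{S10}
$$

For one mode with photon numbers $n\le m$, the density $|\langle m|D(\alpha)|n\rangle|^2$ gives $y=|\alpha|^2$ the density [13]

$$
\frac{n!}{m!}\,y^{m-n}e^{-y}\big[L_n^{(m-n)}(y)\big]^2 .
$$

By the three-term Laguerre recurrence, its mean is $n+m+1$ and its variance is $nm+(n+1)(m+1)$. The case $n>m$ is symmetric.

For two $K$-photon Fock states with occupations $(n_l)$ and $(m_l)$, the density factorises over modes. Thus $|\alpha|^2$ has mean $2K+M$ and variance $2K+M+2\sum_ln_lm_l$. Averaged over all pairs $i,j$, the variance is $2K+M+2K^2/M=O(M)$. Since $r-(2K+M)=\Omega(M)$, Chebyshev's inequality bounds (S10) by $O(1/M)$.

By Markov's inequality and (S6), for large $M$ both $\psi_x$ and $\psi_{-x}$ are $\tau$-confined for at least $9/10$ of all $x$. Lemma S5 gives

$$
\log N_\tau\ge\tfrac M2g(\nu)-O(\log M).
$$

Letting $\nu$ increase to $(\kappa-1)/2$ completes the proof. ∎
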